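# A short proof of quadratic type checking for objective type theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van den Berg and den Besten showed that type checking for objective type theory with Π-types and identity types takes quadratic time, when a variable counts as one symbol. We give a simpler proof. Our checker carries out every substitution in full, and it is quadratic because a variable occurrence has at most one binder. The argument needs no promise problems, no time-out, no substitution lemma and no rule-by-rule estimates.

## 1 Introduction

In type theory, verifying a proof amounts to deciding a judgement $\Gamma\vdash a\in\sigma$. In the usual intensional systems this can be very expensive, because the checker has to decide convertibility. Statman [7] showed that convertibility is not elementary even for the simply typed λ-calculus. Geuvers and Wiedijk [4] proposed to avoid this cost by recording conversions in the terms. The *objective type theory* of van den Berg and den Besten [2] does so by giving up definitional equality: each computation rule just provides a term of an identity type. Their main theorem [2, Theorem 7] is that derivability then becomes decidable in quadratic time.

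Their proof, the only one known to us, introduces two promise problems and handles underivable inputs by a time-out. It establishes the bounds $k_2|a|^2+k_1|\sigma|$ and $k_2|\sigma|^2$ by simultaneous induction, with a separate procedure and a separate inequality for each of the eight rules. Uniqueness of derivations justifies skipping certain premises. Keeping the promises requires knowing that certain substitution instances are types.

This note proves the same theorem, for the same rules and the same measure of size, from one observation: *the rule for a constructor substitutes only for variables which that constructor binds.* An input of size $n$ has at most $n$ variable occurrences, and each has at most one binder. A checker that visits each node once therefore makes only $O(n)$ replacements in its entire run. Each costs $O(n)$, so it can afford to write out every type it meets.

This simplifies the proof in three ways. One procedure and one estimate cover all eight rules. The estimate holds for every input, so no time-out is needed. Finally, the checker never needs to know that the type it checks against is well formed, which removes both the promise about that type and the substitution lemma.

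Several ingredients are borrowed. From [2] we take the observation that the outermost constructor determines the last rule. Checking a context entry when it is added, instead of at every variable, is standard practice; see Huet [5] and Pollack [6]. Bounding the cost of a copy by the size of the input is familiar from the subterm property of Accattoli and Dal Lago [1]. No result from these works is used in the proof.

Section 2 recalls the theory, Section 3 proves the theorem, and Section 4 raises two questions. We do not treat the categorical semantics developed in [2].

## 2 Objective type theory

**Remark 1 (Size and time).** Expressions are syntax trees up to renaming of bound variables, and $\equiv$ denotes their equality. We write names, always choosing bound ones fresh, but store de Bruijn indices. The size $|e|$ is the number of nodes of $e$, so a variable is one symbol, as in [2]. The size of a judgement is the total size of the expressions in it.

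Time is measured on a random access machine on which an operation on an index or a pointer takes one step. As in [2], comparing two expressions takes time linear in the smaller one. Substitution is done by the usual traversal, which counts the binders it passes and inserts a copy, with indices adjusted, at each occurrence of the variable. This takes time linear in the size of the result. The same holds for shifting indices, which preserves size and is left implicit.

### 2.1 Basic judgements and rules

A context is a list $[x_1\in A_1,\dots,x_m\in A_m]$ with distinct variables. Judgements have the form $\vdash\Gamma\ \mathrm{Ctxt}$ or $\Gamma\vdash e\in T$, where $T$ is either an expression or the special symbol $\mathrm{Type}$. The basic rules are

$$
\frac{}{\vdash[\,]\ \mathrm{Ctxt}}
\qquad
\frac{\vdash\Gamma\ \mathrm{Ctxt}\qquad\Gamma\vdash A\in\mathrm{Type}}{\vdash[\Gamma,x\in A]\ \mathrm{Ctxt}}\ (x\text{ fresh})
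$$

$$
\frac{\vdash[\Gamma,x\in A,\Delta]\ \mathrm{Ctxt}}{\Gamma,x\in A,\Delta\vdash x\in A}
\qquad
\frac{\vdash\Gamma\ \mathrm{Ctxt}}{\Gamma\vdash o\in\mathrm{Type}}
$$

Here $o$ ranges over a fixed finite set of base types, which may be empty.

Call $\Gamma$ *well formed* if $\vdash\Gamma\ \mathrm{Ctxt}$ is derivable. By the first two rules, this means that each $A_i$ is derivably a type over the entries before it. In particular, initial segments of well-formed contexts are well formed.

**Remark 2.** The rules printed in [2] are the case without base types. They are meant as part of an open framework, and on their own they derive only $\vdash[\,]\ \mathrm{Ctxt}$, since no rule produces a first type. We allow base types so that the theorem is not true for this trivial reason.

### 2.2 The syntax

An expression is a variable, a base type, or a *compound* expression built with one of the eight constructors in Appendix A. The table there has one row for each constructor. It determines, from a compound expression $e$ alone, a result $T_e$ and a list of *premises* $\Delta\vdash e'\in T'$. The rule for $e$ infers $\Gamma\vdash e\in T_e$ from the judgements $\Gamma,\Delta\vdash e'\in T'$. No other rule has $e$ as the subject of its conclusion. Hence, for compound $e$:

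> $(*)$ $\ \Gamma\vdash e\in T$ is derivable if and only if $T\equiv T_e$ and $\Gamma,\Delta\vdash e'\in T'$ is derivable for every premise $\Delta\vdash e'\in T'$ of $e$.

Say that $e$ *extends the context* if one of its premises has a non-empty $\Delta$. The *tests* of $e$ are its premises, together with $\vdash A\in\mathrm{Type}$ if $e$ extends the context. Here $A$ is the argument so named in the table. For $\Pi(A,[x]B)$ this test is already a premise and is not repeated.

### 2.3 Some simple properties

Three facts can be read off the table.

- **(P1)** The subject $e'$ of each test is an argument of $e$, and each argument position is tested at most once.
- **(P2)** Each $\Delta$ is an initial segment of $I_A:\equiv[x\in A,\ y\in A,\ u\in x=_Ay]$.
- **(P3)** Each substitution acts on an argument of $e$ and replaces only variables bound by the outermost constructor of $e$. What it inserts is a variable, an argument, $\mathbf{refl}(A,x)$ or $\mathbf{refl}(A,a)$, and so has size at most $|e|$.

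We also need one property of derivations.

**Lemma 3.** *If $\Gamma\vdash e\in T$ is derivable, then $\Gamma$ is well formed.*

*Proof.* Use induction on the derivation. For variables and base types the claim is the premise of the rule. Every rule in the table has a premise whose context has $\Gamma$ as an initial segment. ∎

## 3 Quadratic type checking

**Theorem 4** (van den Berg and den Besten)**.** *For the rules and the cost model of Section 2, derivability of an arbitrary judgement $\Gamma\vdash a\in\sigma$ of size $n$ is decidable in time $O(n^2)$.*

*Proof.* Define $\mathsf{check}(\Gamma,e,T)$ by recursion on $e$.

- If $e$ is a variable, accept if and only if $\Gamma$ declares it with type $T$.
- If $e$ is a base type, accept if and only if $T\equiv\mathrm{Type}$.
- If $e$ is compound, write out $T_e$ and the tests of $e$ in full. Accept if and only if $T\equiv T_e$ and $\mathsf{check}([\Gamma,\Delta],e',T')$ accepts for every test $\Delta\vdash e'\in T'$.

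Given $\Gamma\vdash a\in\sigma$ with $\Gamma\equiv[x_1\in A_1,\dots,x_m\in A_m]$, let $\Gamma_i$ consist of the first $i$ entries. The algorithm runs
$$
\mathsf{check}(\Gamma_0,A_1,\mathrm{Type}),\ \dots,\ \mathsf{check}(\Gamma_{m-1},A_m,\mathrm{Type}),\ \mathsf{check}(\Gamma,a,\sigma)
$$
and accepts if they all do.

*Correctness.* We claim that, for every well-formed $\Gamma$ and every $T$, the call $\mathsf{check}(\Gamma,e,T)$ accepts exactly when $\Gamma\vdash e\in T$ is derivable. This suffices. By induction on $i\le m$, the first $i$ runs then all accept exactly when $\Gamma_i$ is well formed. If $\Gamma$ is well formed, the last run gives the right answer. If it is not, rejection is right by Lemma 3.

We prove the claim by induction on $|e|$. For variables and base types it restates the basic rules. If $e$ is compound and does not extend the context, its tests are its premises, and $(*)$ and the induction hypothesis give the claim. So let $e$ extend the context.

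Suppose that $\Gamma\vdash A\in\mathrm{Type}$ is not derivable. Then the test of $A$ fails, by the induction hypothesis. Also $\Gamma\vdash e\in T$ is not derivable: by (P2) it needs a premise whose context begins with $[\Gamma,x\in A]$, which Lemma 3 rules out.

Suppose instead that $\Gamma\vdash A\in\mathrm{Type}$ is derivable. Then $[\Gamma,x\in A]$ is well formed, and $\mathsf{check}(\Gamma,A,\mathrm{Type})$ accepts by the induction hypothesis. The procedure uses its context only to look up variables, so it still accepts when the fresh declaration $x\in A$ is added. The induction hypothesis now gives $\Gamma,x\in A\vdash A\in\mathrm{Type}$, so $[\Gamma,x\in A,y\in A]$ is well formed. By the variable rule and identity formation, so is $[\Gamma,I_A]$. Thus the test of $A$ succeeds, and by (P2) the induction hypothesis applies to every premise of $e$. The claim follows from $(*)$.

*Running time.* Consider any input of size $n$. By (P1), the second argument of every call is a node of the input, and each node receives at most one call. We bound the cost of a call, excluding its recursive calls. Arguments are passed by pointer, and contexts are linked lists.

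A context contains entries from the input and at most three more for each ancestor of the current node. By (P2), each declared type is a subexpression $A$ of the input, or $x=_Ay$ for such an $A$. So there are $O(n)$ entries, each of size $O(n)$, and a call on a variable or base type costs $O(n)$.

For a node $e$, let $b(e)$ be the number of variable occurrences bound by its outermost constructor, with $b(e)=0$ at leaves. If $e$ is compound, then by (P3) each substitution in its row has a result of size at most $n+b(e)\,n$. The call writes a bounded number of such results, copies of arguments and single symbols. This takes time $O\big(n(1+b(e))\big)$, and so does comparing $T_e$ with $T$.

Each variable occurrence has at most one binder, so $\sum_e b(e)\le n$. Up to a constant factor, the total time is therefore at most
$$
\sum_e n\,\big(1+b(e)\big)\ \le\ 2n^2 .\qquad∎
$$

**Remark 5.** The results of substitutions are only ever compared. They never become the subject of a call, and $(*)$ does not ask whether they are types. This is why their sizes do not compound, and why admissibility of substitution is not needed.

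## 4 Directions for future research

Objective type theory is meant to accommodate further type formers, and the count above does not depend on the details of the eight rules. For example, the usual successor rule for recursion on the natural numbers substitutes a term containing the step function into the step function itself. It still replaces only variables bound at that node, by expressions of linear size. The part of the proof that must be redone for a new type former is the verification that its context extensions are well formed. It would be useful to have a general format for rules that guarantees this.

The quadratic bound is attained by our algorithm, since a single $B[a/x]$ can have size of order $n^2$. A faster checker would have to keep such types in shared form. Equality of λ-terms with sharing is decidable in linear time [3], and one may ask whether such methods give a subquadratic checker for objective type theory.

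## A Rules for objective type theory

These are the formation, introduction, elimination and computation rules of [2, Appendix A], first for Π-types and then for identity types. The ambient context $\Gamma$ is omitted. The notation $[x]B$ binds $x$ in $B$. We write $I_A$ for $[x\in A,\ y\in A,\ u\in x=_Ay]$, and $P\langle r,s,q\rangle$ for the simultaneous substitution $P[r,s,q/x,y,u]$.

| $e$ | Premises | $T_e$ |
|---|---|---|
| $\Pi(A,[x]B)$ | $\vdash A\in\mathrm{Type}$; $\quad x\in A\vdash B\in\mathrm{Type}$ | $\mathrm{Type}$ |
| $\lambda(A,[x]B,[x]t)$ | $x\in A\vdash t\in B$ | $\Pi(A,[x]B)$ |
| $\mathbf{app}(A,[x]B,f,a)$ | $\vdash f\in\Pi(A,[x]B)$; $\quad\vdash a\in A$ | $B[a/x]$ |
| $\mathbf{betaconv}(A,[x]B,a,[x]t)$ | $x\in A\vdash t\in B$; $\quad\vdash a\in A$ | $\mathbf{app}(A,[x]B,\lambda(A,[x]B,[x]t),a)=_{B[a/x]}t[a/x]$ |
| $a=_Ab$ | $\vdash a\in A$; $\quad\vdash b\in A$ | $\mathrm{Type}$ |
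| $\mathbf{refl}(A,a)$ | $\vdash a\in A$ | $a=_Aa$ |
| $\mathbf{idrec}(A,[x,y,u]P,a,b,p,[x]d)$ | $I_A\vdash P\in\mathrm{Type}$; $\quad\vdash p\in a=_Ab$; $\quad x\in A\vdash d\in P\langle x,x,\mathbf{refl}(A,x)\rangle$ | $P\langle a,b,p\rangle$ |
| $\mathbf{idconv}(A,[x,y,u]P,a,[x]d)$ | $I_A\vdash P\in\mathrm{Type}$; $\quad\vdash a\in A$; $\quad x\in A\vdash d\in P\langle x,x,\mathbf{refl}(A,x)\rangle$ | $\mathbf{idrec}(A,[x,y,u]P,a,a,\mathbf{refl}(A,a),[x]d)=_{P\langle a,a,\mathbf{refl}(A,a)\rangle}d[a/x]$ |
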